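\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Price of Hierarchical Learning: Weak Signals and Phase Transitions in Three-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A three-layer Bayesian neural network with $M$ inputs, $H$ hidden units, and $N$ outputs learns the zero function from $n$ samples with error $\lambda/n$ if all weights are trained, and with error $HN/(2n)$ if the input weights are fixed. Singularities thus give a gain $\gamma/n$, where $\gamma=HN/2-\lambda$. We ask what this gain costs when the true function is small but not zero.

For true functions of size $\sqrt{(\log n)/n}$, we show that hierarchical learning becomes penalized least squares over finitely many cones. If $\gamma>0$, every nonzero teacher network has a discontinuous phase transition, below which the error is of order $(\log n)/n$. If $\gamma=0$, none has. For $N\le M$, the supremum of the coefficient of $(\log n)/n$ over teachers is exactly $\gamma$. Moreover, for every fixed teacher, large $H$, and small amplitude, fixing the input weights beats training them by a factor of at least $\exp(cH^{1/M})$.
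\end{abstract}

\section{Introduction}

In singular learning theory, the Bayes generalization error for a fixed realizable distribution is asymptotically $\lambda/n$, where $\lambda$ is the real log canonical threshold \cite{W09}. For three-layer networks, $\lambda$ has been computed or bounded in \cite{W01,AW05,A19,K26}. Watanabe \cite{W26} recently used it to compare single-layer learning, in which the input weights are random and fixed, with hierarchical learning, in which all weights are trained. For the zero function the first error is $HN/(2n)$, whereas $\lambda=O(H^{M/(M+1)})$. Together with Barron's approximation theorem \cite{B93}, this suggests that hierarchical learning is better in general. The same paper deduces such an inequality from the monotonicity of a difference of free energies, and suggests that superior models are accompanied by phase transitions.

Less is known when the true function is close to a singularity but not on it. The closest work is that of Watanabe and Amari \cite{WA03}. They studied one hidden unit at Kullback--Leibler distance $O(1/n)$ from the singularity, and found errors of order $1/n$ that can exceed those of a regular model. Phase transitions have been described by comparing the free energy expansions of fixed regions of the parameter space \cite[Section 7.6]{W09}, \cite{C23}. That comparison is not a limit theorem, since the expansions hold as $n\to\infty$ and cross at a finite $n$. In model selection, consistency is known to force an unbounded normalized risk, as for Hodges' estimator \cite{Y05,LP08}. For deep linear networks, random and learned features were compared in \cite{Z22}.

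In this paper, we keep the model and the Gaussian prior of \cite{W26} and take true functions of size $\sqrt{(\log n)/n}$. At this scale the phase transitions become exact. We prove that they occur if and only if hierarchical learning has a gain at zero. For $N\le M$, the largest error at this scale equals that gain multiplied by $\log n$. We also show that the order of the two learning methods is reversed for every sufficiently weak teacher. The proofs do not require the value of $\lambda$.

\section{Two Learning Methods and Weak Signals}

In this section, we fix the notation. The input $x$ is uniform on $[-1,1]^M$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the corresponding $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean norm. The learning machine $p(y|x,w)$ is the normal distribution on $\RR^N$ with identity covariance and mean
\[
f_w(x)=\sum_{h=1}^H a_h\tanh(b_h\cdot x),\qquad w=(a,b)\in\RR^{HN}\times\RR^{HM}=\RR^d .
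\]
The prior $\Pi$ is the standard normal distribution. A \emph{teacher} is any function of the form $f_w$.

Put $L=\log n$ and $\tau=\sqrt{L/n}$. For a fixed bounded measurable function $g$, the $n$ training samples and the test sample are independently generated by
\[
Y=\tau g(X)+\xi,\qquad \xi\sim\mathcal N(0,I_N).
\]
Let $q(y|x)$ be this conditional distribution and $S$ its entropy.

In \emph{single-layer learning}, $b$ is drawn from the prior and the posterior is formed over $a$ only. In \emph{hierarchical learning}, it is formed over $(a,b)$. The generalization errors $G_1(n)$ and $G_2(n)$ are the expected Kullback--Leibler distances from $q$ to the two predictive distributions. The free energies $F_1(n)$ and $F_2(n)$ are the expected negative logarithms of the two marginal likelihoods. For $G_1$ and $F_1$ the expectation includes $b$. We study
\[
\Gamma_i^-(g)=\liminf_{n\to\infty}\frac{nG_i(n)}{\log n},\qquad
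\Gamma_i^+(g)=\limsup_{n\to\infty}\frac{nG_i(n)}{\log n}.
\]

The real log canonical threshold $\lambda=\lambda(H)$ of the zero function is characterized by
\begin{equation}\label{eq:lambda}
\Pi(\|f_w\|\le\varepsilon)=\varepsilon^{2\lambda+o(1)}\qquad(\varepsilon\to0).
\end{equation}
Lemma \ref{lem:mass} justifies this for the noncompact prior. We put $\lambda(0)=0$ and define the \emph{gain}
\[
\gamma(H)=\frac{HN}{2}-\lambda(H).
\]
By \cite{W26}, there is a constant $c_0=c_0(M,N)$ such that
\begin{equation}\label{eq:upper}
\lambda(H)\le c_0H^{M/(M+1)}.
\end{equation}
Hence $\gamma(H)\sim HN/2$ as $H\to\infty$.

Throughout, $n\to\infty$ with $M,N,H,g$ fixed. Positive constants $C,c$ may change from line to line and never depend on $n$ or $\varepsilon$. Numbered constants $c_0,c_1,\ldots$ do not depend on $H$ either.

\section{Main Results}

By a \emph{cone} we mean a nonempty closed subset of $L^2$ that is stable under multiplication by real numbers.

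\begin{theorem}\label{thm:cones}
There are finitely many cones $\CC_e$ and rational numbers $\theta_e$, depending only on $M,N,H$, with $\min_e\theta_e=\lambda$ and the following property. For bounded $g\ne0$, put
\[
r_e=\dist(g,\CC_e),\qquad \Phi(g)=\min_e\left\{\theta_e+\frac{r_e^2}{2}\right\}.
\]
Call $e$ optimal if it attains the minimum, and let $r_-$ and $r_+$ be the smallest and largest $r_e$ among optimal $e$. Then
\begin{gather}
F_2(n)=nS+\Phi(g)\log n+o(\log n),\label{eq:F}\\
\frac{r_-^4}{2\|g\|^2}\le\Gamma_2^-(g)\le\Gamma_2^+(g)\le\frac{r_+^2}{2}.\label{eq:G}
\end{gather}
If all optimal cones lie in a closed linear subspace $V$, then also
\begin{equation}\label{eq:V}
\Gamma_2^-(g)\ge\tfrac12\dist(g,V)^2 .
\end{equation}
\end{theorem}

In particular, $\Phi(sg)$ is a piecewise linear function of $s^2$. Its corners are phase transitions of the first order.

\begin{theorem}\label{thm:transition}
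If $\gamma(H)=0$, then $\Phi(g)=\lambda$ and $\Gamma_2^+(g)=0$ for every nonzero teacher $g$. If $\gamma(H)>0$, then every nonzero teacher $g$ has a critical amplitude $s_c\in(0,\infty)$ and a constant $c>0$ such that
\[
\Gamma_2^-(sg)\ge cs^2\quad(0<s<s_c),\qquad \Gamma_2^+(sg)=0\quad(s>s_c).
\]
\end{theorem}

\begin{theorem}\label{thm:price}
For all $M,N,H$, with suprema over nonzero teachers,
\[
\gamma(H)-\frac{\max\{N-M,0\}}2\le\sup_g\Gamma_2^-(g)\le\sup_g\Gamma_2^+(g)\le\gamma(H).
\]
In particular, both suprema equal $HN/2-\lambda$ if $N\le M$.
\end{theorem}

\begin{theorem}\label{thm:reverse}
Fix $M$, $N$, and a nonzero tanh network $g$ of any width. There are $c_1,c_2>0$ such that, for every sufficiently large $H$, there is $s_0>0$ with
\begin{align}
\Gamma_1^+(sg)&\le s^2\exp(-c_1H^{1/M}),\label{eq:rev1}\\
\Gamma_2^-(sg)&\ge s^2\exp(-c_2H^{1/(M+1)})\label{eq:rev2}
\end{align}
for $0<s<s_0$. Consequently, $\liminf_n G_2(n)/G_1(n)\ge\exp(c_1H^{1/M}/2)$ for large $H$.
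\end{theorem}

\noindent{\bf Example.} For $M=N=1$ and $H=2$, we have $\lambda=2/3$ by \cite{AW05}, so $\gamma=1/3$. For a nonzero teacher $g$, let $E(g)$ be half its squared distance from the span of $x$ and $x^3$. We show in Section \ref{sec:transition} that
\begin{equation}\label{eq:example}
\lim_{n\to\infty}\frac{nG_2(n)}{\log n}=
\begin{cases}E(g),&E(g)<1/3,\\0,&E(g)>1/3.\end{cases}
\end{equation}

\section{Moments of a Network}

In this section, we replace a network by finitely many moments
\[
m(w)=(m_\alpha)_{\alpha\in\mathcal A},\qquad m_\alpha=\sum_h a_hb_h^\alpha ,
\]
where $\mathcal A$ is the set of multi-indices of odd degree less than $2H$. This is the familiar reduction to a Vandermonde matrix type singularity \cite{AW05,A19}. We need it with constants that grow only polynomially in $b$, and obtain these by interpolation in the manner of Kergin \cite{K80}.

\begin{lemma}\label{lem:moments}
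Let $B\ge2$ and $b\in[-B,B]^{HM}$. For every smooth odd function $\chi$ on $\RR^M$,
\begin{equation}\label{eq:chi}
\Big|\sum_ha_h\chi(b_h)\Big|\le B^C\|\chi\|_{C^{2H}([-B,B]^M)}\,|m(w)|.
\end{equation}
There are smooth functions $\psi_\alpha(x,b)$, with $|\psi_\alpha|+|\nabla_b\psi_\alpha|\le B^C$, such that
\[
f_w=\Psi(m(w),b),\qquad \Psi(m,b):=\sum_{\alpha\in\mathcal A}m_\alpha\psi_\alpha(\cdot,b).
\]
Each $\psi_\alpha(x,0)$ is a nonzero multiple of $x^\alpha$. Moreover,
\begin{equation}\label{eq:norms}
B^{-C}|m(w)|\le\|f_w\|\le\|f_w\|_\infty\le B^C|m(w)|.
\end{equation}
\end{lemma}

\begin{proof}
Let $p_1,\ldots,p_{2H}$ be the points $\pm b_h$. Write
\[
\chi(p)=\chi(p_1)+\sum_i(p-p_1)_i\,\chi_i(p),\qquad
\chi_i(p)=\int_0^1\partial_i\chi(p_1+t(p-p_1))\,dt .
\]
Expand each $\chi_i$ in the same way at $p_2$, and continue. After $2H$ steps, $\chi$ is a polynomial $P$ of degree less than $2H$ plus a remainder that vanishes at every $p_j$. The coefficients $P_\alpha$ and their $b$-gradients are bounded by $B^C\|\chi\|_{C^{2H}}$. At $b=0$, $P$ is the Taylor polynomial. Since $\chi$ is odd,
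\begin{equation}\label{eq:interp}
\sum_ha_h\chi(b_h)=\sum_{\alpha\in\mathcal A}P_\alpha m_\alpha .
\end{equation}
This proves (\ref{eq:chi}). The choice $\chi(p)=\tanh(p\cdot x)$ gives $\psi_\alpha$ and the upper bound in (\ref{eq:norms}).

Let $T$ be the Taylor polynomial of $\tanh$ of degree $2H-1$. None of its odd coefficients vanishes. On $[-\rho,\rho]^M$ with $\rho\le1$, the root mean square of $\sum_ha_hT(b_h\cdot x)$ is therefore at least $c\rho^{2H-1}|m|$. By (\ref{eq:chi}), this polynomial differs from $f_w$ there by at most $B^C\rho^{2H+1}|m|$. Taking $\rho$ to be a large negative power of $B$ gives the lower bound.
\end{proof}

Let $\mathcal U_n$ consist of $g$ and all functions $f_w/\|f_w\|$ with $f_w\neq0$ and $b\in[-L,L]^{HM}$. Empirical norms and inner products carry a subscript $n$.

\begin{lemma}\label{lem:empirical}
For large $n$, with probability at least $1-\exp(-n^{1/4})$, the inputs satisfy
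\begin{equation}\label{eq:design}
|\langle u,v\rangle_n-\langle u,v\rangle|\le n^{-1/3}\qquad(u,v\in\mathcal U_n).
\end{equation}
Given such inputs, $\zeta_n=\sup_{u\in\mathcal U_n}|n^{-1/2}\sum_i\xi_i\cdot u(X_i)|$ exceeds $C\sqrt{\log L}+z$ with probability at most $e^{-cz^2}$, for all $z>0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:moments}, each normalized network is $\Psi(m,b)$ with $|m|\le L^C$, and $\Psi$ is $L^C$-Lipschitz there. Hence, in the supremum norm, $\mathcal U_n$ is bounded by $L^C$ and has $\delta$-covering number at most $(L/\delta)^C$ for $\delta\le1$. Hoeffding's inequality on a $1/n$-net gives (\ref{eq:design}). Given (\ref{eq:design}), the Gaussian process defining $\zeta_n$ has bounded variance. Dudley's entropy bound and Gaussian concentration give the second claim.
\end{proof}

We also use the Remez inequality of Brudnyi and Ganzburg \cite{BG73}. Let $\mathcal B\subset\RR^k$ be a cube, $E\subset\mathcal B$ a set of relative volume $1-\sigma>0$, and $P$ a polynomial of degree at most $D$. With $T_D$ the Chebyshev polynomial,
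\begin{equation}\label{eq:remez}
\sup_{\mathcal B}|P|\le T_D\Big(\frac{1+\sigma^{1/k}}{1-\sigma^{1/k}}\Big)\sup_E|P|
\le\Big(\frac{4k}{1-\sigma}\Big)^D\sup_E|P| .
\end{equation}

\section{Single-Layer Learning of Weak Signals}

In this section, we show (\ref{eq:rev1}). Let $V_b=\{f_{(a,b)}:a\in\RR^{HN}\}$. We first prove that
\begin{equation}\label{eq:single}
\Gamma_1^+(g)\le\tfrac12\EE_b\dist(g,V_b)^2 .
\end{equation}
Let $a$ be drawn from the posterior given $b$, and put $U=f_{(a,b)}/\tau$. Jensen's inequality gives $nG_1(n)/L\le\frac12\EE\|U-g\|^2$. The posterior is the normal distribution of ridge regression, whose hat matrix has rank at most $HN$ and eigenvalues in $[0,1]$. Thus
\[
\EE\big[\|U-g\|_n^2\,\big|\,X^n,b\big]\le
\min_{a'}\Big\{\|f_{(a',b)}-g\|_n^2+\frac{|a'|^2}{n}\Big\}+\frac{2HN}{L}.
\]
The minimum is at most $\|g\|_\infty^2$. Its expectation over $X^n$ is at most the same minimum with $\|\cdot\|$ in place of $\|\cdot\|_n$, which tends to $\dist(g,V_b)^2$.

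If $b\in[-L,L]^{HM}$ and (\ref{eq:design}) holds, replacing the empirical norm on the left by the true norm costs $o(1)$, uniformly. The complementary event has probability smaller than every power of $n$, and $\EE[|a|^2\,|\,X^n,b]\le Cn$, so it is negligible. Dominated convergence gives (\ref{eq:single}).

Now let $g$ be a fixed network, and let $\mathcal B$ be a cube containing its input weights. No constant in the rest of this section depends on $H$. The function $p\mapsto\tanh(p\cdot x)$ is holomorphic and bounded near $\mathcal B$, uniformly in $x$. So it is approximated on $\mathcal B$ within $Ce^{-2c_3D}$ by polynomials of degree $D$. By (\ref{eq:remez}), there is $\sigma'>0$ such that, for all $D\ge1$ and all $P$ of degree at most $D$, the set
\[
\Big\{p\in\mathcal B:|P(p)|\ge e^{-c_3D}\sup_{\mathcal B}|P|\Big\}
\]
has standard normal probability at least $\sigma'$.

These sets form a class of VC dimension at most $v=CD^M$. By the $\varepsilon$-net theorem \cite{BEHW}, for $H\ge\max\{v,8/\sigma'\}$ the points $b_1,\ldots,b_H$ miss one of them with probability at most $2(2eH/v)^v2^{-\sigma'H/2}$. This is at most $e^{-cH}$ for large $H$ if $D=\lfloor c_4H^{1/M}\rfloor$ with $c_4$ small.

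Suppose that no set is missed. By duality, every $b^*\in\mathcal B$ has weights $\omega_h$, supported on the $b_h\in\mathcal B$, such that $\sum|\omega_h|\le e^{c_3D}$ and $P(b^*)=\sum\omega_hP(b_h)$ for all $P$ of degree at most $D$. Then $\sum\omega_h\tanh(b_h\cdot x)$ is within $Ce^{-c_3D}$ of $\tanh(b^*\cdot x)$. Therefore
\[
\EE_b\dist(g,V_b)^2\le Ce^{-2c_3D}+\|g\|^2e^{-cH},
\]
and (\ref{eq:rev1}) follows from (\ref{eq:single}).

\section{Hierarchical Learning of Weak Signals}

In this section, we show Theorems \ref{thm:cones}--\ref{thm:price} and (\ref{eq:rev2}). Put $U_w=f_w/\tau$ and $W_n=[-L,L]^d$.

\subsection{Construction of the cones}

We apply the resolution theorem \cite[Theorem 2.3]{W09} to the polynomial $|m(w)|^2$. By compactness, there are finitely many maps $\pi$, analytic near $[-1,1]^d$ and injective off a null set, such that the sets $\pi([-1,1]^d)$ cover $[-1,1]^d$ and
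\[
|m(\pi(y))|\asymp|y^k|,\qquad |\det\pi'(y)|\asymp|y^l|.
\]
Here $k$ and $l$ are multi-indices depending on $\pi$. Each component of $m\circ\pi$ is then divisible by $y^k$, so $m(\pi(y))=y^kv(y)$ with $v$ analytic and nowhere zero. Let $A_B$ be the diagonal matrix with $m(Bw)=A_Bm(w)$.

For each pair $e=(\pi,i)$ with $k_i>0$, define $\theta_e=(l_i+1)/(2k_i)$. A \emph{generator} of $e$ is a pair
\[
(m^0,b^0)=\big(tA_Bv(y),\;B\,b(\pi(y))\big),
\]
where $y\in[-1,1]^d$, $y_i=0$, $t\in\RR$, $B\ge1$, and $b(w)$ denotes the input weights of $w$. Let $\CC_e$ be the closure of the set of all $\Psi(m^0,b^0)$.

\begin{lemma}\label{lem:mass}
(a) For every generator of $e$ there is $A$ such that, for each $\delta>0$ and all small $\varepsilon$, the set
\[
\Omega(\delta,\varepsilon)=\{w:|a|\le A,\ |b-b^0|\le\delta,\ |m(w)/\varepsilon-m^0|\le\delta\}
\]
has volume at least $c\varepsilon^{2\theta_e}$.

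(b) For all $R,\delta>0$ and $\theta\in\RR$, the set of $w\in W_n$ such that $\|U_w\|\le R$ and $\dist(U_w,\CC_e)>\delta$ whenever $\theta_e<\theta$ has prior probability at most $n^{-\theta+o(1)}$.
\end{lemma}

\begin{proof}
(a) Let the coordinates $y_j$, $j\ne i$, range over a small box that is near the given point and avoids the coordinate hyperplanes. Let $y_i>0$ be such that $|y^k|/\varepsilon$ lies in a small interval of positive numbers near $|t|$. The integral of $|y^l|$ over this set has order $\varepsilon^{(l_i+1)/k_i}$. Its image under $B\pi$ lies in $\Omega(\delta,\varepsilon)$, after replacing $a$ by $-a$ if the sign of $y^k$ requires it.

(b) We may assume $\theta>0$. Write $w=L\pi(y)$ and $t=y^k/\tau$. By (\ref{eq:norms}), $|t|\le L^C$. For fixed $t$, the function
\[
\Psi\big(tA_Lv(y),L\,b(\pi(y))\big)
\]
is $L^C$-Lipschitz in $y$. It equals $U_w$ at the given $y$, and belongs to $\CC_{(\pi,i)}$ when $y_i$ is replaced by zero. Hence $|y_i|\ge L^{-C}$ whenever $\theta_{(\pi,i)}<\theta$.

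Let $I$ be the set of the other indices with $k_i>0$. Then $\prod_{i\in I}|y_i|^{k_i}\le L^C\tau$. For $0<\theta'<\theta$, the contribution of $\pi$ is at most
\[
L^C\tau^{2\theta'}\int_{[-1,1]^d}|y^l|\prod_{i\in I}|y_i|^{-2\theta'k_i}\,dy .
\]
The integral is finite, and we let $\theta'\uparrow\theta$.
\end{proof}

On $\Omega(\delta,\varepsilon)$, the network $f_w/\varepsilon$ is within $O(\delta)$ of $\Psi(m^0,b^0)$. Since $\Pi(W_n^c)\le Ce^{-L^2/2}$, Lemma \ref{lem:mass} gives (\ref{eq:lambda}) with $\lambda=\min_e\theta_e$. It gives the same exponent on any large fixed cube, so $\lambda$ is the usual threshold. Because there are finitely many cones and they are closed, part (b) also implies:
\begin{equation}\label{eq:member}
\begin{gathered}
\text{if $\Pi(\|U_w-u\|\le\delta)\ge n^{-\theta-o(1)}$ for every $\delta>0$,}\\
\text{then $u\in\CC_e$ for some $e$ with $\theta_e\le\theta$.}
\end{gathered}
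\end{equation}

For completeness, we recall why (\ref{eq:upper}) holds. If $|a|\le1$ and $|b|\le\varepsilon^{1/D}$, the moments of degree at least $D$ are $O(\varepsilon)$. The others are at most $ND^M$ bounded linear functions of $a$. Hence $2\lambda\le HM/D+ND^M$, and we take $D=\lceil H^{1/(M+1)}\rceil$.

\subsection{Free energy and generalization error}

In this subsection, we show Theorem \ref{thm:cones}. Put $\Delta_w=f_w-\tau g$ and
\[
\ell(w)=\sum_{i=1}^n\Big(\xi_i\cdot\Delta_w(X_i)-\tfrac12|\Delta_w(X_i)|^2\Big),\qquad Z=\int e^{\ell}\,d\Pi .
\]
Then $F_2(n)-nS=-\EE\log Z$ and $\EE e^{\ell(w)}=1$. Under (\ref{eq:design}), for all $w\in W_n$,
\begin{equation}\label{eq:lik}
\Big|\ell(w)+\frac L2\|U_w-g\|^2\Big|\le\zeta_n\sqrt L\,(1+\|U_w\|)+n^{-1/4}(1+\|U_w\|)^2 .
\end{equation}

\noindent{\bf Localization.} By Lemma \ref{lem:empirical} and Markov's inequality, there is an event of probability at least $1-n^{-6}$ on which (\ref{eq:design}) holds, $\zeta_n\le C\sqrt L$, and $\int_{W_n^c}e^\ell d\Pi\le e^{-L^2/4}$. On this event, integration over $\|U_w\|\le1$ gives $Z\ge n^{-C}$. By (\ref{eq:lik}), for a large constant $R>2\|g\|+2$, the posterior probability of the complement of
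\[
W_n^R=\{w\in W_n:\|U_w\|\le R\}
\]
is then at most $n^{-3}$.

Off this event we use crude bounds. Put $\Sigma=n+\sum_i|\xi_i|^2$. Jensen's inequality gives $-\log Z\le C\Sigma$, and $\ell\le\Sigma/2$. So the relative entropy of the posterior with respect to $\Pi$ is at most $C\Sigma$. Since $\int e^{|a|^2/4}d\Pi<\infty$, the entropy inequality bounds the posterior mean of $|a|^2$ by $C\Sigma$. The same bound follows for the Kullback--Leibler distance to the predictive distribution. As $\EE\Sigma^2=O(n^2)$, the exceptional event contributes $O(n^{-2})$ to $G_2(n)$ and to $\EE(-\log Z)_+$. Together with $\EE Z=1$, this also shows that $(\log Z)/L$ is uniformly integrable.

\medskip\noindent{\bf Concentration.} On $W_n^R$, the right side of (\ref{eq:lik}) is $o_p(L)$ uniformly. Lemma \ref{lem:mass}(a) therefore gives $Z\ge n^{-\Phi(g)-o_p(1)}$.

For $\delta>0$, let $\mathcal O_\delta$ be the set of functions within distance $\delta$ of some $u$ with
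\begin{equation}\label{eq:near}
u\in\CC_e,\qquad\theta_e+\tfrac12\|u-g\|^2\le\Phi(g)+\delta
\end{equation}
for some $e$. Divide $W_n^R$ into finitely many shells $t\le\frac12\|U_w-g\|^2<t+\eta$. If $w$ lies in such a shell and $U_w\notin\mathcal O_\delta$, then $U_w$ is at least a fixed positive distance from every $\CC_e$ with $\theta_e<\Phi(g)+\delta-t-2\eta$. Since $\eta$ is arbitrary, Lemma \ref{lem:mass}(b) gives
\[
\int_{W_n^R\cap\{U_w\notin\mathcal O_\delta\}}e^{\ell}\,d\Pi\le n^{-\Phi(g)-\delta+o_p(1)}.
\]
By the definition of $\Phi$, the whole shell is separated from the cones with $\theta_e<\Phi(g)-t-2\eta$. So the integral over all of $W_n^R$ is at most $n^{-\Phi(g)+o_p(1)}$. This proves (\ref{eq:F}), and shows that the posterior probability of $U_w\in\mathcal O_\delta$ tends to one in probability.

\medskip\noindent{\bf Prediction.} Work on the event of the localization step. At a test sample $(x,\xi)$, the ratio of the predictive density to $q$ is the posterior mean of $e^{J}$, where $J=\xi\cdot\Delta_w(x)-|\Delta_w(x)|^2/2$. Write it as $(1-p)Q_0+pQ_1$, where $Q_0$ and $Q_1$ are the conditional means on $W_n^R$ and its complement, and $p\le n^{-3}$. Then
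\[
\log(1-p)\le\log\big((1-p)Q_0+pQ_1\big)-\log Q_0\le\sqrt{pQ_1/Q_0}.
\]
On $W_n^R$ we have $\|\Delta_w\|_\infty\le L^C\tau$ by (\ref{eq:norms}). Hence $\EE_\xi Q_0^{-1}\le2$, while $\EE_\xi Q_1=1$. Replacing the ratio by $Q_0$ thus costs $O(n^{-3/2})$.

Let a bar denote the posterior mean conditioned on $W_n^R$. The cumulant expansion
\[
\log Q_0=\bar J+\tfrac12\overline{(J-\bar J)^2}+O(\sup|J|^3)
\]
gives $-\EE_\xi\log Q_0=\frac12|\bar\Delta(x)|^2+O(L^C\tau^3)$. Therefore
\begin{equation}\label{eq:mean}
\frac{nG_2(n)}{L}=\tfrac12\EE\|\bar U-g\|^2+o(1).
\end{equation}

The function $\bar U$ is bounded in norm by $R$, and is within $o_p(1)$ of the convex hull of $\mathcal O_\delta$. For small $\delta$, every $e$ in (\ref{eq:near}) is optimal, and $\|u-g\|^2\le r_e^2+2\delta$. Letting $\delta\to0$ gives (\ref{eq:V}) and the upper bound in (\ref{eq:G}).

For the lower bound, let $u'$ be the projection of $g$ on $\RR u\subset\CC_e$. Then $\langle g,g-u'\rangle=\|g-u'\|^2\ge r_e^2$, and hence $\|u-u'\|^2\le2\delta$. It follows that
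\[
\langle g,g-\bar U\rangle\ge r_-^2-\|g\|(\delta+\sqrt{2\delta})-o_p(1).
\]
The Cauchy--Schwarz inequality and (\ref{eq:mean}) complete the proof.

\subsection{Gain and phase transition}\label{sec:transition}

In this subsection, we show Theorem \ref{thm:transition} and (\ref{eq:example}).

\begin{lemma}\label{lem:concave}
The sequence $\lambda(H)$, $H\ge0$, is concave. The gain $\gamma$ is convex and nondecreasing, with $\gamma(0)=0$ and $\gamma(1)=\max\{N-M,0\}/2$.
\end{lemma}

\begin{proof}
Let $\Xi_1,\ldots,\Xi_N$ be independent Gaussian white noises on the scalar $L^2$ space. If $f^j$ are the components of $f$, then
\[
e^{-\|f\|^2/(2\varepsilon^2)}=\EE_\Xi\exp\Big(\frac{\sqrt{-1}}{\varepsilon}\sum_j\Xi_j(f^j)\Big).
\]
The hidden units are independent under $\Pi$, and each $a_h$ is normal. Therefore
\[
\int e^{-\|f_w\|^2/(2\varepsilon^2)}d\Pi=\EE_\Xi[\Theta^H],\qquad
\Theta=\EE_{b_1}\exp\Big(-\frac{1}{2\varepsilon^2}\sum_j\Xi_j(\tanh(b_1\cdot x))^2\Big).
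\]
Since $\Theta>0$, this is log-convex in $H$. By (\ref{eq:lambda}) it equals $\varepsilon^{2\lambda(H)+o(1)}$, so $\lambda$ is concave. For $H=1$ we have $|m|=|a||b|$, which gives $\lambda(1)=\min\{M,N\}/2$. The other claims follow.
\end{proof}

Let $\kappa(b)$ be the number of distinct nonzero vectors among the $b_h$, counted up to sign. Let $\kappa_e$ be the largest $\kappa(b^0)$ among generators of $e$. If $\kappa_e=0$, then by Lemma \ref{lem:moments} the cone $\CC_e$ lies in the space $\mathcal P$ of odd polynomials of degree less than $2H$.

\begin{lemma}\label{lem:cluster}
For every $e$, we have $\theta_e\ge\lambda+\gamma(H)-\gamma(H-\kappa_e)$.
\end{lemma}

\begin{proof}
Take a generator with $\kappa(b^0)=k=\kappa_e$. Changing the sign of $(a_h,b_h)$ does not change $m$. We may thus divide the units into groups $I_0,\ldots,I_k$, where $b_h^0=0$ on $I_0$, and $b_h^0$ is constant on each other group. The $k$ nonzero values are distinct up to sign. Choose $h_j\in I_j$ for $j\ge1$.

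Let $w\in\Omega(\delta,\varepsilon)$ with $\delta$ small. Apply (\ref{eq:chi}) to odd functions that equal a given polynomial near one group and vanish near the others. For $j\ge1$ and $\alpha\in\mathcal A$, this shows that
\[
\sum_{h\in I_j}a_h,\qquad\sum_{h\in I_j}a_h(b_h-b_{h_j})^\alpha,\qquad\sum_{h\in I_0}a_hb_h^\alpha
\]
are all $O(\varepsilon)$.

Replace $a_{h_j}$ by $\sum_{I_j}a_h$, and replace $b_h$ by $b_h-b_{h_j}$ for $h\in I_j\setminus\{h_j\}$. This preserves volume. In the new variables, the $k$ chosen units have output weights $O(\varepsilon)$, and the other $H-k$ units form a network with moments $O(\varepsilon)$. By (\ref{eq:norms}) and (\ref{eq:lambda}), the volume of $\Omega(\delta,\varepsilon)$ is at most $\varepsilon^{kN+2\lambda(H-k)+o(1)}$. Lemma \ref{lem:mass}(a) now gives $\theta_e\ge kN/2+\lambda(H-k)$, which is the claim.
\end{proof}

Let $g=f_{(a^*,b^*)}\ne0$. The set where $a/\tau$ is near $a^*$ and $b$ is near $b^*$ has prior probability of order $\tau^{HN}$. Hence, by (\ref{eq:member}),
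\begin{equation}\label{eq:thetag}
\Phi(g)\le\theta(g):=\min\{\theta_e:g\in\CC_e\}\le HN/2 .
\end{equation}
Every optimal $e$ therefore has $r_e^2/2\le HN/2-\lambda$. This proves the first claim of Theorem \ref{thm:transition} and the upper bound of Theorem \ref{thm:price}.

Suppose $\gamma(H)>0$. Convexity gives $\gamma(H-1)<\gamma(H)$, so Lemma \ref{lem:cluster} yields
\begin{equation}\label{eq:poly}
\theta_e=\lambda\ \Longrightarrow\ \kappa_e=0 .
\end{equation}
A nonzero teacher is odd, analytic, and bounded on $\RR^M$, so it is not a polynomial. Thus $\theta(g)>\lambda$, and
\[
s_c^2=\max_{e:\,r_e>0}\frac{2(\theta(g)-\theta_e)}{r_e^2}
\]
is positive and finite. For $0<s<s_c$, every $e$ that is optimal for $sg$ has $r_e>0$. For $s>s_c$, every such $e$ has $r_e=0$. Theorem \ref{thm:transition} follows from (\ref{eq:G}).

In the Example, put $b=\tau^{1/3}\beta$ with $\beta$ near $(1,2)$. Prescribing $m/\tau$ up to a fixed error leaves a bounded set of $a$ with area of order $\tau^{2/3}$. The total prior mass has order $\tau^{4/3}$. By (\ref{eq:member}) and (\ref{eq:poly}), the union of the cones with $\theta_e=2/3$ is exactly $\mathcal P$. By Lemma \ref{lem:cluster}, cones not contained in $\mathcal P$ have $\theta_e\ge1$. Thus $\Phi(g)=\min\{2/3+E(g),1\}$, and (\ref{eq:G}) and (\ref{eq:V}) give (\ref{eq:example}).

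\subsection{Teachers with the largest error}

In this subsection, we show the lower bound of Theorem \ref{thm:price}. The teacher will consist of $H-1$ bumps at very different scales. We must prove that one group of hidden units can fit at most one bump, however large its output weights are.

We use two inequalities for real exponential sums $P(t)=\sum_{j=1}^J\omega_je^{-\nu_jt}$. First, by the Nikolskii and Bernstein inequalities of Borwein and Erd\'elyi \cite{BE00,BE96}, for arbitrary real $\nu_j$,
\begin{equation}\label{eq:BE}
\sup_{|t|\le1/2}(|P|+|P'|)\le C_J\|P\|_{L^2(-1,1)} .
\end{equation}
Second, if all $\nu_j\ge2K>0$, then
\begin{equation}\label{eq:decay}
\int_0^\infty e^{2Kt}P^2\,dt\le9^J\int_0^\infty P^2\,dt .
\end{equation}
To see this, write the Laplace transform as $\hat P(z)=Q(z)/\prod(\nu_j+z)$ with $\deg Q<J$, and put $\tilde P(z)=Q(z)/\prod(\nu_j-z)$. Then $|\hat P|\le3^J|\tilde P|$ on $\operatorname{Re}z=-K$, and $|\hat P|=|\tilde P|$ on $\operatorname{Re}z=0$. Since $\tilde P$ is in the Hardy space of the left half-plane, its $L^2$ norm on the first line is at most that on the second. Plancherel's theorem gives (\ref{eq:decay}).

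\begin{lemma}\label{lem:scale}
Let $u(t)=\sum_{h=1}^Ha_h\tanh(\beta_ht+\eta_h)$ be real-valued, and put $\rho_h=|\beta_h|/(1+|\eta_h|)$. If $K$ is large and no $\rho_h$ lies in $[1/K,K]$, then for all $T\ge K$,
\[
\int_{-T}^T|u(t)|e^{-2|t|}\,dt\le CK^{-1/2}\|u\|_{L^2(-T,T)} .
\]
The constant $C$ and the lower bound on $K$ depend only on $H$.
\end{lemma}

\begin{proof}
Put $z_h=\beta_ht+\eta_h$ and $I=[-K/2,K/2]$. Norms with a subscript $I$ or $\RR$ are $L^2$ norms for Lebesgue measure.

Let $v$ be the sum of the units with $\rho_h<1/K$, with signs chosen so that $\eta_h\ge0$. On $I$, these units have $z_h\ge(\eta_h-1)/2$. Hence $Q=\prod(1+e^{-2z_h})$ satisfies $1\le Q\le C$ and $|Q'|\le C/K$ there. The product $Qv$ is an exponential sum with at most $2^H$ terms. By (\ref{eq:BE}),
\begin{equation}\label{eq:slow}
|v|+K|v'|\le CK^{-1/2}\|v\|_I\qquad(|t|\le K/4).
\end{equation}

For the units with $\rho_h>K$, choose signs so that $\beta_h>0$. Write their sum as $A\sgn(t)+r(t)$, where $A$ is the sum of their output weights. For $t\ge1/K$ they have $z_h>0$. Multiplying $r$ by their product $\prod(1+e^{-2z_h})\in[1,2^H]$ gives an exponential sum with at most $2^H$ terms and all $\nu_j\ge2K$. The range $t\le-1/K$ is symmetric. So (\ref{eq:decay}) gives $\int e^{2K|t|}r^2\le C\|r\|_\RR^2$, and therefore
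\begin{equation}\label{eq:fast}
\int|r|\le CK^{-1/2}\|r\|_\RR,\qquad\int_{|t|>K/4}r^2\le Ce^{-K^2/2}\|r\|_\RR^2 .
\end{equation}

Put $p=v+A\sgn$. For $0<t\le\sigma K$ with $\sigma\le1/4$, (\ref{eq:slow}) gives
\[
2|A|\le|p(t)-p(-t)|+C\sigma\big(K^{-1/2}\|p\|_I+|A|\big).
\]
Choose $\sigma$ with $C\sigma\le1$ and average over $t$. We obtain $|A|\le CK^{-1/2}\|p\|_I$, and then
\begin{equation}\label{eq:p}
|p(t)|\le CK^{-1/2}\|p\|_I\qquad(|t|\le K/4).
\end{equation}
By (\ref{eq:fast}) and (\ref{eq:p}), $|\int_Ipr|\le CK^{-1}\|p\|_I\|r\|_\RR$. Since $u=p+r$, it follows for large $K$ that $\|p\|_I+\|r\|_\RR\le C\|u\|_I$. Now (\ref{eq:fast}) and (\ref{eq:p}) bound the required integral over $|t|\le K/4$. The Cauchy--Schwarz inequality bounds the rest.
\end{proof}

We may assume that $H\ge2$ and
\[
E:=\frac{\gamma(H)-\gamma(1)}{H-1}>0 .
\]
For large $B$ and $1\le j<H$, let $\phi_j$ be $\tanh(B^{j+1}x_1)-\tanh(B^jx_1)$, divided by its norm and placed in the first output coordinate. Then $g_B=\sum_j\phi_j$ is a teacher with $H$ units, and
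\[
|\phi_j(x)|\le CB^{j/2}e^{-2B^j|x_1|}.
\]
In the rest of this subsection, $o(1)$ refers to $B\to\infty$. The $\phi_j$ are orthonormal up to $o(1)$, and their $L^1$ norms tend to zero. Hence both $\|g_B\|^2$ and $\dist(g_B,\mathcal P)^2$ equal $H-1+o(1)$.

Consider a network $u$ whose input weights are sufficiently close to some $b^0$ with $\kappa(b^0)\le k$. Restrict $u$ to a line parallel to the first axis. Each ratio $\rho_h$ is within $1$ of zero or of one of $k$ numbers. So at most $k$ of the intervals $[B^{j-1/4},B^{j+1/4}]$ contain a ratio. For every other $j$, apply Lemma \ref{lem:scale} with $t=B^jx_1$ and $K=B^{1/4}$. On that line, the inner product of $u$ and $\phi_j$ is then at most $CB^{-1/8}$ times the norm of $u$, in absolute value. Using the Cauchy--Schwarz inequality for the remaining bumps and averaging over lines, we get
\[
|\langle u,g_B\rangle|\le(\sqrt k+o(1))\|u\|,
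\]
where $o(1)$ is independent of $u$ and $b^0$. By Lemma \ref{lem:mass}(a), every element of $\CC_e$ is a limit of such networks with $k=\kappa_e$. Thus
\[
\dist(g_B,\CC_e)^2\ge H-1-\kappa_e-o(1).
\]

Fix $E'\in(0,E)$ and put $g=\sqrt{2E'}\,g_B$. Suppose $\kappa_e\ge1$, and let $k=\min\{\kappa_e,H-1\}$. Lemmas \ref{lem:concave} and \ref{lem:cluster} give $\theta_e\ge\lambda+kE$. Therefore
\[
\theta_e+\frac{r_e^2}2\ge\lambda+(H-1)E'+k(E-E')-o(1).
\]
On the other hand, $\Phi(g)\le\lambda+\|g\|^2/2=\lambda+(H-1)E'+o(1)$. For large $B$, every optimal cone thus has $\kappa_e=0$ and lies in $\mathcal P$. By (\ref{eq:V}),
\[
\Gamma_2^-(g)\ge(H-1)E'-o(1).
\]
Letting $B\to\infty$ and $E'\uparrow E$ gives the lower bound $\gamma(H)-\gamma(1)$, which proves Theorem \ref{thm:price}.

\subsection{The first phase of a wide network}

In this subsection, we show (\ref{eq:rev2}).

\begin{lemma}\label{lem:degree}
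For large $H$, every cone with $\theta_e=\lambda$ consists of polynomials of degree at most $c_5H^{1/(M+1)}$, where $c_5=c_5(M,N)$.
\end{lemma}

\begin{proof}
By (\ref{eq:upper}) and (\ref{eq:poly}), each generator has the form $(m^0,0)$. Put $z_h=(b_h^\alpha)_{\alpha\in\mathcal A}$ and
\[
\mathcal D(b)=\det\Big(I+\varepsilon^{-2}\sum_hz_hz_h^{\top}\Big).
\]
The prior mean of $\exp(-|m|^2/(2\varepsilon^2))$ over $a$ is $\mathcal D(b)^{-N/2}$. Let $\mu$ be the measure $\mathcal D(b)^{-N/2}db$ on $[-1,1]^{HM}$. Call a set depending on $\varepsilon$ \emph{negligible} if its measure is $o(\varepsilon^{2\lambda})$. By Lemma \ref{lem:mass}(a), the projection of $\Omega(\delta,\varepsilon)$ to $b$ has measure at least $c\varepsilon^{2\lambda}$, so it is not contained in a negligible set.

Put $j=\lfloor H^{1/(M+1)}/(9c_0)\rfloor$ and $k=\lceil17\lambda\rceil$. Let $\mathcal Q$ be the space of odd polynomials on $\RR^M$ with degree at most $D$ in the first variable and total degree at most $j$ in the others. Its dimension is at least $Dj^{M-1}/(2(M-1)!)$. By (\ref{eq:upper}), we can choose $D\le c_6H^{1/(M+1)}$ so that $\dim\mathcal Q>k$. For large $H$, also $D+j<2H$. Write $|P|$ for the norm of the coefficient vector of $P$, and $|P|_t$ for that of $P(t,\cdot)$. We discard two negligible sets.

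First, if $\sum z_hz_h^\top$ has $k$ eigenvalues of size at least $\varepsilon^{7/4}$, then $\mathcal D^{-N/2}\le\varepsilon^{k/8}$. So, off a negligible set, there is $P^*\in\mathcal Q$ with
\begin{equation}\label{eq:Pstar}
|P^*|=1,\qquad\sum_hP^*(b_h)^2\le\varepsilon^{7/4}.
\end{equation}

Second, fix $h$, and let $\mathcal D_h$ be the determinant with unit $h$ removed. Define
\[
\|P\|_h^2=|P|^2+\varepsilon^{-2}\sum_{i\ne h}P(b_i)^2 .
\]
Let $\{P_l\}$ be an orthonormal basis of $\mathcal Q$ for this norm, chosen measurably and independently of $b_h$. The determinant formula for a rank-one update gives $\mathcal D\ge\mathcal D_h\,(1+\varepsilon^{-2}P_l(b_h)^2)$.

Suppose $|P_l|_{b_{h1}}\ge\varepsilon^{1/2}$. By (\ref{eq:remez}), the other coordinates of $b_h$ satisfy $|P_l(b_h)|\le\varepsilon^{3/4}$ on a set of volume at most $C\varepsilon^{1/(4j)}$. For $M=1$ this set is empty. Elsewhere, $\mathcal D^{-N/2}\le\varepsilon^{1/4}\mathcal D_h^{-N/2}$. Integrating over $b_h$, and then over the other units by (\ref{eq:lambda}) and (\ref{eq:norms}), we get
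\[
\mu\big(|P_l|_{b_{h1}}\ge\varepsilon^{1/2}\big)\le\varepsilon^{2\lambda(H-1)+1/(4j)+o(1)} .
\]
Concavity gives $\lambda(H)-\lambda(H-1)\le\lambda(H)/H<1/(8j)$, so this set is negligible. Off a negligible set, we therefore have $|P|_{b_{h1}}\le C\varepsilon^{1/2}\|P\|_h$ for all $P\in\mathcal Q$ and all $h$.

By (\ref{eq:Pstar}), $|P^*|_{b_{h1}}\le C\varepsilon^{3/8}$ for every $h$. Expand $P^*$ in the last $M-1$ variables. One of its coefficients is an even or odd polynomial $Q$ in the first variable with
\[
\deg Q\le D,\qquad c\le|Q|\le1,\qquad\max_h|Q(b_{h1})|\le C\varepsilon^{3/8}.
\]
Choose a sequence $w\in\Omega(\delta,\varepsilon)$ avoiding the negligible sets, with $\delta,\varepsilon\to0$ and $Q\to Q_0\ne0$. For every $\alpha$ of odd degree,
\[
\varepsilon^{-1}\sum_ha_hQ(b_{h1})^4b_h^\alpha\to0 .
\]
By (\ref{eq:interp}) and $b\to0$, the odd moments of degree above $2H$ are $o(\varepsilon)$. Extend $m^0_\alpha$ by zero to those degrees. The linear map $p^\alpha\mapsto m^0_\alpha$ on odd polynomials then vanishes on every $Q_0(p_1)^4p^\alpha$.

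The lowest term of $Q_0^4$ has degree at most $4D$. Downward induction on the degree of $\alpha$ shows that $m^0_\alpha=0$ whenever $\alpha_1\ge4D$. The same argument applies to every coordinate, so $\Psi(m^0,0)$ has degree at most $4MD$.
\end{proof}

For small $s$, every cone that is optimal for $sg$ has $\theta_e=\lambda$. By (\ref{eq:V}) and Lemma \ref{lem:degree}, it remains to prove that the projection $P$ of $g$ on the polynomials of degree at most $D$ satisfies
\begin{equation}\label{eq:bernstein}
\|g-P\|\ge e^{-CD}\qquad(D\ge1),
\end{equation}
with $C$ depending only on $g$. We use Bernstein's classical argument.

Since $\|P\|\le\|g\|$, the coefficients of $P$ are bounded by $e^{CD}$. Choose an output coordinate and a direction $\omega$ for which $z\mapsto g(z\omega)$ is nonzero. After units with equal absolute slopes are combined, the unit with the largest slope gives simple poles $\pm z_0$ that are closer to the origin than all other poles. The function
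\[
(z^2-z_0^2)\big(g(z\omega)-P(z\omega)\big)
\]
is holomorphic and bounded by $e^{CD}$ on a fixed disc centered at $0$ and containing $z_0$. Its value at $z_0$ is nonzero and independent of $P$. The two-constants theorem, applied to a short real segment, gives $\|g-P\|_\infty\ge e^{-CD}$. Since $g-P$ is $e^{CD}$-Lipschitz, (\ref{eq:bernstein}) follows. This completes the proof of Theorem \ref{thm:reverse}.

\section{Discussion}

Three points deserve comment.

First, for a fixed true distribution, $G_1(n)-G_2(n)$ is the increment of $F_1(n)-F_2(n)$, and this difference of free energies is always nonnegative \cite{W26}. Fix a large $n$ in Theorem \ref{thm:reverse}, and hence a true distribution. The increment at that $n$ is negative. So the monotonicity assumed in \cite{W26} can fail, and $G_1\ge G_2$ is false in general, even when the hierarchical model contains the truth.

Second, the gain and the loss have a common cause. Random input weights approximate a smooth teacher as well as polynomials of degree of order $H^{1/M}$ do. In its first phase, hierarchical learning shrinks the input weights and uses only polynomials of degree $O(H^{1/(M+1)})$. It then fits little noise, but it ignores the rest of the signal until that part pays for a penalty of order $\log n$. A smooth Gaussian prior thus produces the behavior known for discrete model selection \cite{Y05,LP08}.

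Third, our results have limits. For $N>M$, Theorem \ref{thm:price} leaves a gap of $(N-M)/2$, although both suprema are still asymptotic to $HN/2$. The suprema concern weak signals of fixed shape, and we do not claim that they give the worst case over all teachers depending on $n$. Finally, $n$ tends to infinity before $H$ does, and we do not estimate the sample size needed for the leading terms to dominate.

\section{Conclusion}

We determined the leading free energy of a three-layer Bayesian network for signals of size $\sqrt{(\log n)/n}$. Hierarchical learning has a gain at the zero function exactly when weak teachers undergo a discontinuous phase transition. For $N\le M$, the gain $(HN/2-\lambda)/n$ is paid for by errors approaching $(HN/2-\lambda)(\log n)/n$. For a fixed teacher, a wide network, and a small amplitude, it is better not to train the input weights.

\end{document}
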